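# Sharp delay bounds for distributed optimization of multi-agent systems with unbounded gradients and directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the controller of Yang, Pan, Zhang and Chen on a strongly connected, possibly unbalanced digraph. The controller combines a consensus term having one common delay with a local gradient term having a vanishing, non-integrable gain. We prove convergence for all finite convex costs whose sum has a nonempty bounded set of minimizers, with no smoothness or growth condition on the costs. The gain must not increase too quickly, and the delay must meet one of two conditions. The first covers all measurable delays bounded by d < 1/(2Δ), where Δ is the largest weighted in-degree. The constant 1/2 cannot be increased, and on every graph this bound is within a factor π of optimal. The second allows longer constant or slowly varying delays and is given by the numerical range of the Laplacian. For constant delays, nonincreasing gains and Laplacians that are normal in the natural weighted inner product, it is necessary and sufficient. On other graphs, optimization can fail at delays for which consensus is stable. If the restriction on the increase of the gain is dropped, then on every graph an arbitrarily small constant delay can cause divergence.

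**Key words:** communication delay; multi-agent systems; distributed optimization; unbalanced directed network; delay margin

## 1 Introduction

In distributed optimization, agents with private convex costs exchange states with their neighbors in order to agree on a minimizer of the total cost [1–4]. A common design adds a local gradient with a vanishing gain to a consensus protocol. Its analysis usually assumes bounded gradients, so that the gradient term is a vanishing disturbance. Without delay, this assumption can be removed [3].

For consensus alone, exact delay margins are known. On an undirected graph with largest Laplacian eigenvalue $\lambda_{\max}$, the margin is $\pi/(2\lambda_{\max})$ for a constant delay [5] and $3/(2\lambda_{\max})$ for a common time-varying delay [6].

For optimization, sufficient delay bounds on undirected or balanced networks are given in [7–8]. Other controllers tolerate long constant delays. Doan et al. [9] delay only the neighbors' states, and assume an undirected graph and a compact constraint set. Hatanaka et al. [10] use passivity and a scattering transformation on the links. Doostmohammadian et al. [11] treat digraphs with heterogeneous delays and strongly convex costs with Lipschitz gradients.

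The closest work is that of Yang, Pan, Zhang and Chen [12]. Their Theorem 1 asserts convergence with an unbalanced digraph, a time-varying delay and unbounded gradients, for every vanishing non-integrable gain. The delay bound in their Lemma 6 is at most $1/(N(N-1)\Delta)$ for $N$ agents. However, the matrix claimed there to be negative definite has the positive semidefinite diagonal block $L^{\mathrm T}L$, so a different argument is needed. Two difficulties arise. Firstly, an unbounded gradient times a vanishing gain need not be small. Secondly, a large gradient term can destabilize a delayed network, even though it comes from a convex cost.

This paper keeps the controller of [12], and its contributions are as follows.

1) Compared with [12], the delay bound is raised to at least $1/(2\Delta)$, a gain of a factor $N(N-1)/2$ or more. The delay need only be measurable. The costs may be nonsmooth, and only their sum needs a nonempty bounded set of minimizers. One hypothesis is added, an upper bound on $\dot\alpha/\alpha$ for the gain $\alpha$. A larger delay bound holds for constant or slowly varying delays (Theorem 1).

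2) Compared with the sufficient conditions of [7–8, 12], the bounds come with converses (Theorem 2 and Corollary 1). For nonincreasing gains and normal Laplacians we obtain the exact constant-delay margin over this whole class of costs. In particular, the threshold of [5] extends from consensus to convex optimization. For non-normal Laplacians, the optimization margin can be strictly smaller than the consensus margin.

3) The added hypothesis cannot be omitted. Without it, the statement of [12] fails on every strongly connected graph for every positive constant delay (Theorems 2 and 3).

Sec. 2 contains the assumptions and lemmas. Sec. 3 states and proves the theorems. Sec. 4 works out an example, and Sec. 5 concludes.

## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $P_K$ for the projection onto a closed convex set $K$, and $\partial f$ for the subdifferential. The letters $c,C$ denote positive constants that may change from line to line.

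The digraph $G$ has $N\geqslant2$ nodes and weights $a_{ij}\geqslant0$ with $a_{ii}=0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian $L=[l_{ij}]$ has $l_{ii}=\sum_ja_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. Put $\Delta=\max_il_{ii}$. Throughout, $G$ is strongly connected, so there is a unique positive vector $p$ with $p^{\mathrm T}L=0$ and $\sum_ip_i=1$.

For $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$ with entries in $\mathbb R^n$, let
$$\langle x,y\rangle=\sum_ip_ix_i^{\mathrm T}y_i,\qquad\|x\|^2=\langle x,x\rangle,\qquad\bar x=\sum_ip_ix_i .$$
The same notation is used for the weighted Hermitian product on $\mathbb C^N$, linear in the first argument. Write $\mathbf 1v=(v,\dots,v)$. The space $\mathcal Z=\{x:\bar x=0\}$ is the orthogonal complement of these consensus states. The matrix $L$ annihilates consensus states and maps $\mathcal Z$ bijectively onto itself.

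The agents obey
$$\dot x_i(t)=u_i(t),\qquad x_i(t)\in\mathbb R^n,\tag{1}$$
and the problem is
$$\text{minimize } f(y)=\sum_{i=1}^Nf_i(y),\qquad y\in\mathbb R^n.\tag{2}$$
Let $X$ be the set of minimizers and $f^*$ the minimum. A controller *solves* (2) if every solution satisfies $x_i-x_j\to0$ and $\operatorname{dist}(x_i,X)\to0$ for all $i,j$.

**Lemma 1** For $z\in\mathbb C^N$,
$$\operatorname{Re}\langle Lz,z\rangle=\frac12\sum_{i,j}p_ia_{ij}|z_i-z_j|^2\geqslant\frac{\|Lz\|^2}{2\Delta}.$$

**Proof** The two sides of the equality differ by $\frac12\sum p_ia_{ij}(|z_i|^2-|z_j|^2)$, which vanishes because $p^{\mathrm T}L=0$. The Cauchy–Schwarz inequality gives $|(Lz)_i|^2\leqslant\Delta\sum_ja_{ij}|z_i-z_j|^2$. ∎

Hence the numerical range
$$W=\{\langle Lz,z\rangle:\ z\in\mathbb C^N,\ p^{\mathrm T}z=0,\ \|z\|=1\}$$
is a compact subset of the open right half-plane. It contains the nonzero eigenvalues of $L$. For $\operatorname{Re}\lambda>0$ put
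$$\mu(\lambda)=\frac{\pi/2-|\arg\lambda|}{|\lambda|},$$
and define
$$d_1=\min_{p^{\mathrm T}z=0,\ z\neq0}\frac{\operatorname{Re}\langle Lz,z\rangle}{\|Lz\|^2}\geqslant\frac1{2\Delta},\qquad d_2=\min_{\lambda\in W}\mu(\lambda).$$
Let $d_{\mathrm c}$ be the minimum of $\mu$ over the nonzero eigenvalues of $L$, so that $d_2\leqslant d_{\mathrm c}$. Let $d_3$ be its minimum over the nonzero eigenvalues of all principal submatrices of $L$, including $L$. These have positive real part by Gershgorin's theorem.

The next lemma is classical; see [13] for the theory of characteristic roots.

**Lemma 2** Let $\operatorname{Re}\lambda>0$. All roots of $s+\lambda e^{-s\tau}=0$ have negative real part if $0\leqslant\tau<\mu(\lambda)$. There is an imaginary root if $\tau=\mu(\lambda)$, and a root with positive real part if $\tau>\mu(\lambda)$.

Indeed, a root $\mathrm i\omega$ has $|\omega|=|\lambda|$ and first occurs at $\tau=\mu(\lambda)$. Every crossing is to the right, since $\operatorname{Re}(\mathrm ds/\mathrm d\tau)=\omega^2/(1+\omega^2\tau^2)$ there. Thus $d_{\mathrm c}$ is the consensus margin. For constant $\tau<d_{\mathrm c}$, solutions of $\dot x=-Lx(t-\tau)$ conserve $\bar x$ and tend exponentially to $\mathbf 1\bar x$.

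We use the multiplier $1+qs$ of Popov [14], in the manner of integral quadratic constraints [15]. The key observation is that the choice $q=\tau$ recovers the entire stability region of Lemma 2.

**Lemma 3** Let $\operatorname{Re}\lambda>0$ and $\tau\geqslant0$. Then $\tau<\mu(\lambda)$ if and only if
$$\Phi(\omega,\tau,\lambda):=\tau\omega^2+\operatorname{Re}\big[(1-\mathrm i\omega\tau)e^{-\mathrm i\omega\tau}\lambda\big]>0\quad\text{for all }\omega\in\mathbb R.$$
In particular, the set $\{\lambda:\operatorname{Re}\lambda>0,\ \mu(\lambda)>\tau\}$ is convex.

**Proof** The case $\tau=0$ is clear, so let $\tau>0$. By conjugation we may assume $\arg\lambda\leqslant0$. Put $\varphi=\pi/2+\arg\lambda\in(0,\pi/2]$ and $k=\tau/\mu(\lambda)$, so that $\tau\lambda=-\mathrm ik\varphi e^{\mathrm i\varphi}$. With $\theta=\omega\tau$ and $y=\theta-\varphi$ we get $\tau\Phi=(1-k)\theta^2+k\Psi$, where
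$$\Psi=\theta^2-\varphi\sin y-\theta\varphi\cos y=y^2+\varphi(y-\sin y)+\theta\varphi(1-\cos y).$$

We have $|y-\sin y|\leqslant y^2/\pi$. On $[0,\pi/2]$ this follows from $y-\sin y\leqslant y^3/6$. It extends to $[0,\pi]$ because $\sin y-y+y^2/\pi$ is symmetric about $\pi/2$. For $y\geqslant\pi$ it follows from $\sin y\geqslant\pi-y$, and for $y<0$ from oddness.

Also $4\theta\varphi=(\theta+\varphi)^2-y^2\geqslant-y^2$. Therefore
$$\Psi\geqslant y^2(1-\varphi/\pi-1/2)\geqslant0 .$$
If $k<1$, then $\Phi>0$ for $\omega\neq0$, while $\Phi=\operatorname{Re}\lambda>0$ at $\omega=0$. If $k\geqslant1$, then $\theta=\varphi$ gives $\Phi\leqslant0$. Convexity follows because $\Phi$ is affine in $\lambda$. ∎

**Assumption 1** The delay $\tau:[0,\infty)\to[0,d]$ is measurable, where $d>0$.

**Assumption 2** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, and $X\neq\emptyset$.

**Assumption 3** The gain $\alpha\geqslant0$ is continuous, $\alpha(t)\to0$, and $\int_0^\infty\alpha=\infty$.

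**Assumption 4** The gain is locally absolutely continuous, and there is $\kappa\in[0,1/d)$ such that $\dot\alpha\leqslant\kappa\alpha$ for almost all large $t$.

The two delay conditions are the following.

**(D1)** $d<d_1$.

**(D2)** $d<d_2$, and $|\tau-\sigma|\leqslant\eta$ for some $\eta$-Lipschitz function $\sigma:[0,\infty)\to[0,d]$. Here $\eta>0$ is the constant chosen in the proof of Lemma 4, which depends only on $L,d,\kappa$.

Condition (D2) covers every constant delay below $d_2$, and it allows slow drift and small jitter. Write $y_\tau(t)=y(t-\tau(t))$. For a locally Lipschitz curve $\xi:[0,\infty)\to\mathcal Z$, put
$$D=\|\xi\|^2+\|\dot\xi\|^2,\qquad H(t)=\int_{t-d}^tD\quad(t\geqslant d).$$
Note that $\sup_{[t-d,t]}\|\xi\|^2\leqslant CH(t)$.

**Lemma 4** Let Assumption 1 and either (D1) or (D2) hold, and let $0\leqslant\kappa<1/d$. There are $\varepsilon,C>0$ and a bounded positive Lipschitz function $q$ with $\dot q+\kappa q\leqslant1-\varepsilon$ such that, for all such $\xi$ and all $d\leqslant s\leqslant t$,
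$$\varepsilon\int_s^t(D+H)\leqslant CH(s)+\int_s^t\langle\dot\xi+L\xi_\tau,\ \xi+q\dot\xi\rangle.\tag{3}$$

**Proof** Since $\int_s^tH\leqslant dH(s)+d\int_s^tD$, it suffices to prove (3) with $D$ alone on the left.

*Case (D1).* Take $q=d$, and put $u=L\xi_\tau$ and $v=\dot\xi$. At time $r$,
$$\langle u,\xi\rangle=\langle u,\xi_\tau\rangle+\int_{r-\tau(r)}^r\langle u(r),v(r')\rangle\,\mathrm dr'\geqslant\Big(d_1-\frac d2\Big)\|u\|^2-\frac12\int_{r-d}^r\|v\|^2 .$$
So the last integrand in (3) is at least
$$\frac12\frac{\mathrm d}{\mathrm dr}\|\xi\|^2+(d_1-d)\|u\|^2+\frac d2\|u+v\|^2+\Big[\frac d2\|v\|^2-\frac12\int_{r-d}^r\|v\|^2\Big].$$
The first term and the bracket each have integral at least $-CH(s)$ over $[s,t]$. The two middle terms dominate $c(\|u\|^2+\|v\|^2)$. Finally, $\|\xi(r)\|\leqslant C\|u(r)\|+\int_{r-d}^r\|v\|$, because $L$ is invertible on $\mathcal Z$. This gives (3).

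*Case (D2).* Take $q=\sigma+\nu$ with a small $\nu>0$. Fix $s,t$, and redefine both $\tau$ and $\sigma$ to equal $\sigma(s)$ on $(-\infty,s)$ and $\sigma(t)$ on $(t,\infty)$. For $y$ in the Sobolev space $H^1(\mathbb R;\mathcal Z)$, let $\|y\|_1^2=\int(\|y\|^2+\|\dot y\|^2)$ and
$$Q(y)=\int_{\mathbb R}\langle\dot y+Ly_\tau,y+q\dot y\rangle=\int_{\mathbb R}\big(q\|\dot y\|^2+\langle Ly_\tau,y+q\dot y\rangle\big).$$

Firstly, we freeze the coefficients. Let $Q_b$ be this form with $\tau,q$ replaced by the constants $\sigma(b),q(b)$. For $\lambda\in W$ and $R=\max_W|\lambda|$, its symbol satisfies
$$q(b)\omega^2+\operatorname{Re}\big[(1-\mathrm i\omega q(b))e^{-\mathrm i\omega\sigma(b)}\lambda\big]\geqslant\Phi(\omega,\sigma(b),\lambda)+\nu(\omega^2-R|\omega|).$$
By Lemma 3, the right side is at least $\nu\omega^2/2$ for $|\omega|\geqslant2R$, and $\Phi$ has a positive minimum on $[-2R,2R]\times[0,d]\times W$. We can therefore fix $\nu$, with $\kappa(d+\nu)<1$, and $\varepsilon>0$ so that the symbol is always at least $2\varepsilon(1+\omega^2)$. Plancherel's theorem, applied to each of the $n$ coordinates, gives
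$$Q_b(y)\geqslant2\varepsilon\|y\|_1^2.\tag{4}$$

Secondly, we use a standard localization. Choose a smooth real $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. For $\ell\geqslant1$ put $\chi_b(r)=\ell^{-1/2}\chi((r-b)/\ell)$ and $y^b=\chi_by$. Uniformly in $r$,
$$\int\chi_b(r)^2\mathrm db=1,\qquad\int\big(\dot\chi_b(r)^2+|\chi_b(r-\tau(r))-\chi_b(r)|^2\big)\mathrm db\leqslant C\ell^{-2}.$$
Also $\int\chi_b\dot\chi_b\,\mathrm db=0$ and $\|y_\tau\|_{L^2}\leqslant C\|y\|_1$. Expanding the products yields
$$\Big|Q(y)-\int Q(y^b)\,\mathrm db\Big|\leqslant\frac C\ell\|y\|_1^2,\qquad\int\|y^b\|_1^2\,\mathrm db\geqslant\|y\|_1^2.\tag{5}$$

The integrands of $Q(y^b)$ and $Q_b(y^b)$ vanish for $|r-b|>\ell$. For $|r-b|\leqslant\ell$, both $|q(r)-q(b)|$ and $|\tau(r)-\sigma(b)|$ are at most $2\eta\ell$. There we have
$$\|y^b(r-\tau(r))-y^b(r-\sigma(b))\|\leqslant\int_{-2\eta\ell}^{2\eta\ell}\|\dot y^b(r-\sigma(b)+h)\|\,\mathrm dh,$$
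and the right side has $L^2$ norm at most $4\eta\ell\|y^b\|_1$. Thus $|Q(y^b)-Q_b(y^b)|\leqslant C\eta\ell\|y^b\|_1^2$. Choose $\ell$ large and then $\eta$ small, with $\eta+\kappa(d+\nu)<1$. By (4) and (5),
$$Q(y)\geqslant\varepsilon\|y\|_1^2.\tag{6}$$
These choices depend only on $L,d,\kappa$.

Thirdly, let $y=\xi$ on $[s-d,t]$. Extend $y$ to the left continuously, so that it is affine on $[s-2d,s-d]$ and zero earlier. Extend it to the right by solving $\dot y=-Ly(\cdot-\sigma(t))$. Since $\sigma(t)<d_{\mathrm c}$, this continuation decays exponentially, so $y\in H^1$. In the first expression for $Q(y)$, the integrand vanishes after $t$, and the part before $s$ is at most $CH(s)$. Hence (6) gives (3), after decreasing $\varepsilon$ if necessary. ∎

**Remark 1** Let $\varLambda=\operatorname{diag}(p)$, $\bar L=\varLambda L+L^{\mathrm T}\varLambda$ and $0\leqslant h<1$. For $\dot\tau\leqslant h$, the bound in [12, Lemma 6] is
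$$d<\frac{\lambda_2(\bar L)}{\big(\frac14\max_ip_i+\frac2{1-h}\big)N\lambda_N(L^{\mathrm T}L)},$$
with eigenvalues in increasing order. We have $\lambda_2(\bar L)\leqslant\operatorname{tr}\bar L/(N-1)\leqslant2\Delta/(N-1)$ and $\lambda_N(L^{\mathrm T}L)\geqslant\Delta^2$. So this bound is at most $1/(N(N-1)\Delta)$.

## 3 Main results

The controller of [12], with subgradients in place of gradients, is
$$u_i(t)=-\sum_{j=1}^Na_{ij}\big(x_i(t-\tau(t))-x_j(t-\tau(t))\big)-\alpha(t)\frac{g_i(t)}{p_i},\qquad g_i(t)\in\partial f_i(x_i(t)).\tag{7}$$
As in [12], agent $i$ knows $p_i$.

The closed loop is well posed under Assumptions 1–3. For a locally bounded measurable input $b$, consider $\dot x_i\in b_i-\alpha\,\partial f_i(x_i)/p_i$. Its right side is locally bounded, measurable in $t$, and upper semicontinuous in $x$ with compact convex values, so local solutions exist [16]. By monotonicity of subdifferentials, solutions with inputs $b,b'$ satisfy
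$$\|x(t)-x'(t)\|\leqslant\|x(s)-x'(s)\|+\int_s^t\|b-b'\|.\tag{8}$$
Comparison with a constant curve shows that they are global. Picard iteration with $b=-Lx_\tau$ then gives a unique solution of (1) and (7) for each continuous history on $[-d,0]$. It is locally Lipschitz on $[0,\infty)$.

Let $\xi=x-\mathbf 1\bar x$. The gradient term has the orthogonal decomposition
$$(-\alpha g_i/p_i)_{i=1}^N=\mathbf 1\dot{\bar x}+(\dot\xi+L\xi_\tau),\qquad\dot{\bar x}=-\alpha\sum_ig_i.\tag{9}$$

**Theorem 1** Let Assumptions 1–4 and either (D1) or (D2) hold.

1) If $X$ is bounded, the controller (7) solves (2).

2) If $\int_0^\infty\alpha^2<\infty$, then along every solution all agents converge to one common point of $X$, whether or not $X$ is bounded.

**Proof** Firstly, we construct a Lyapunov function. After a shift of time, $\dot\alpha\leqslant\kappa\alpha$ holds almost everywhere. Fix $x^*\in X$ and $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. Put
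$$B(x)=\sum_i\big[f_i(x_i)-f_i(x^*)-g_i^{*\mathrm T}(x_i-x^*)\big]\geqslant0 .$$
Convexity gives $\sum_i(g_i-g_i^*)^{\mathrm T}(x_i-x^*)\geqslant B$. The chain rule for convex functions gives $\sum_i(g_i-g_i^*)^{\mathrm T}\dot x_i=\dot B$ almost everywhere.

Take $q,\varepsilon$ from Lemma 4. Since $\sum_ig_i^*=0$,
$$\Big|\sum_ig_i^{*\mathrm T}(x_i-x^*+q\dot x_i)\Big|=\Big|\sum_ig_i^{*\mathrm T}(\xi_i+q\dot\xi_i)\Big|\leqslant C\sqrt D .$$
Take the inner product of (9) with $x-\mathbf 1x^*+q\dot x$, and use $\frac{\mathrm d}{\mathrm dt}(q\alpha)\leqslant(1-\varepsilon)\alpha$. This gives
$$\begin{aligned}\frac12\frac{\mathrm d}{\mathrm dt}|\bar x-x^*|^2+q|\dot{\bar x}|^2+\langle\dot\xi+L\xi_\tau,\xi+q\dot\xi\rangle&\leqslant-\alpha B-q\alpha\dot B+C\alpha\sqrt D\\&\leqslant-\frac{\mathrm d}{\mathrm dt}(q\alpha B)-\varepsilon\alpha B+\frac\varepsilon2D+C_0\alpha^2\end{aligned}$$
for a constant $C_0$. Set
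$$E=\tfrac12|\bar x-x^*|^2+q\alpha B,\qquad\Gamma=\tfrac\varepsilon2(D+H+\alpha B)-C_0\alpha^2 .$$
Integrating and applying (3), we obtain
$$E(t)+\int_s^t\Gamma\leqslant E(s)+CH(s),\qquad d\leqslant s\leqslant t.$$

Following the storage function construction of Willems [17], define $V(t)=\sup_{r\geqslant t}\big[E(r)+\int_t^r\Gamma\big]$. Then $V(t)+\int_d^t\Gamma$ is a finite tail supremum of a continuous function, so it is continuous and nonincreasing. Therefore
$$E\leqslant V\leqslant E+CH,\qquad V(t)+\int_s^t\Gamma\leqslant V(s).\tag{10}$$
Taking $s=t-d$ gives, for $t\geqslant2d$,
$$\frac\varepsilon2H(t)\leqslant V(t-d)+C_0\int_{t-d}^t\alpha^2.\tag{11}$$

Secondly, we show that $x$ is bounded. By (10) and (11), it suffices to bound $V$. In case 2), this is immediate from (10).

In case 1), the nonnegative convex function $x\mapsto B(x)+\|\xi\|^2$ has the bounded zero set $\{\mathbf 1y:y\in X\}$, so all its sublevel sets are bounded. Hence there is $M$ such that $H+B\leqslant1$ implies $V\leqslant M$. Choose $T\geqslant d$ with $\alpha\leqslant\min\{1,\varepsilon/(2C_0)\}$ on $[T,\infty)$. Whenever $t\geqslant T$ and $V(t)>M$,
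$$\Gamma\geqslant\tfrac\varepsilon2\alpha(H+B)-C_0\alpha^2\geqslant0 .$$
Thus $V\leqslant\max\{M,V(T)\}$ on $[T,\infty)$.

Thirdly, we prove consensus. The $g_i$ are now bounded, so $\|\dot\xi+L\xi_\tau\|\leqslant C\alpha$ by (9). Then (3) gives $\int_s^t\Gamma_0\leqslant CH(s)$ with $\Gamma_0=\frac\varepsilon2(D+H)-C\alpha^2$. Repeat the construction of $V$ with $0,\Gamma_0$ in place of $E,\Gamma$. The resulting continuous function satisfies $0\leqslant V_0\leqslant CH$, and hence
$$V_0(t)-V_0(s)\leqslant\int_s^t(C\alpha^2-cV_0).$$
Since $\alpha\to0$, we get $V_0\to0$. The analogue of (11) gives $H\to0$, so $\xi\to0$.

Finally, we prove optimality. By (9), convexity and local Lipschitz continuity of the $f_i$, for every $y\in X$,
$$(\bar x-y)^{\mathrm T}\dot{\bar x}\leqslant-\alpha\big(f(\bar x)-f^*\big)+C\alpha\|\xi\|,\tag{12}$$
with $C$ independent of $y$. For $y=P_X\bar x$, the left side is the derivative of $\frac12\operatorname{dist}^2(\bar x,X)$.

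Let $\delta>0$. Since $\bar x$ is bounded, there is $\rho>0$ such that $f(\bar x)-f^*\geqslant2\rho$ whenever $\operatorname{dist}(\bar x,X)\geqslant\delta$. At all sufficiently late such times, the derivative is at most $-\rho\alpha$. As $\int\alpha=\infty$, the distance eventually becomes and remains at most $\delta$. This proves $\operatorname{dist}(\bar x,X)\to0$ in both cases.

In case 2), (10) also gives $\int_d^\infty D<\infty$, so $\alpha\|\xi\|$ is integrable. By (12), $|\bar x-y|$ converges for each $y\in X$. As in the usual Fejér argument, taking $y$ to be a cluster point of $\bar x$ gives $\bar x\to y$. ∎

We turn to the converse. For a given graph and gain, call a delay *admissible* if (7) solves (2) for every $n$ and all finite convex costs with $X$ nonempty and bounded.

**Theorem 2** Let $\alpha$ be nonincreasing and satisfy Assumption 3, and let $\tau$ be constant.

1) If $\tau>d_3$, there are strongly convex $C^1$ costs on $\mathbb R^2$, all minimized at $0$, for which a solution grows exponentially.

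2) If $\tau\geqslant d_{\mathrm c}$, then $\tau$ is not admissible.

**Proof** 1) By Lemma 2, there is a principal submatrix $L_S$ for which $\det(sI+e^{-s\tau}L_S)$ has a zero with positive real part. Let $\delta_i=1/k$ for $i\in S$ and $\delta_i=k$ otherwise. As $k\to\infty$,
$$k^{|S|-N}\det\big(sI+\operatorname{diag}(\delta_i)+e^{-s\tau}L\big)\to\det(sI+e^{-s\tau}L_S)$$
locally uniformly in $s$. By Hurwitz's theorem, for large $k$ there are $z\neq0$ and $s$ with $\rho=\operatorname{Re}s>0$ such that $(sI+\operatorname{diag}(\delta_i)+e^{-s\tau}L)z=0$.

Identify $\mathbb R^2$ with $\mathbb C$ and put $x_i(t)=z_ie^{st}$. Let $t_i(r)=\max\{0,\rho^{-1}\ln(r/|z_i|)\}$, with $t_i\equiv0$ if $z_i=0$. The hypotheses force $\alpha>0$, so we may define
$$f_i(y)=p_i\delta_i\int_0^{|y|}\frac{r\,\mathrm dr}{\alpha(t_i(r))}.\tag{13}$$
The factor $1/\alpha(t_i(r))$ is continuous, positive and nondecreasing. Hence $f_i$ is $C^1$ and strongly convex. For $t\geqslant0$ we have $\alpha(t)\nabla f_i(x_i(t))/p_i=\delta_ix_i(t)$, so $x$ solves (1) and (7).

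2) Since $d_3\leqslant d_{\mathrm c}$, only $\tau=d_{\mathrm c}$ remains. Lemma 2 gives a solution $ze^{\mathrm i\omega t}$ of $\dot x=-Lx(t-\tau)$ with $z\neq0$, $p^{\mathrm T}z=0$ and $|z_i|\leqslant1$. It also solves (1) and (7) for $f_i(y)=\max\{0,|y|-1\}^2$, and it does not approach consensus. ∎

**Corollary 1** Let $\alpha$ be nonincreasing and locally absolutely continuous, and satisfy Assumption 3.

1) Constant delays below $d_2$ are admissible, those above $d_3$ are not, and
$$\frac1{2\Delta}\leqslant d_1<d_2\leqslant d_3\leqslant\min\Big\{d_{\mathrm c},\frac\pi{2\Delta}\Big\}.$$

2) If $L$ is normal with respect to $\langle\cdot,\cdot\rangle$, a constant delay $\tau$ is admissible if and only if $\tau<d_{\mathrm c}$.

3) On every graph, all measurable delays bounded by $d<1/(2\Delta)$ are admissible. This statement is false with any larger constant in place of $1/2$.

**Proof** 1) The first two claims follow from Theorems 1 and 2, and they force $d_2\leqslant d_3$. For $\lambda=\langle Lz,z\rangle\in W$ we have $|\lambda|\leqslant\|Lz\|$, so
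$$\mu(\lambda)=\frac{\arcsin(\operatorname{Re}\lambda/|\lambda|)}{|\lambda|}>\frac{\operatorname{Re}\lambda}{|\lambda|^2}\geqslant d_1 .$$
The $1\times1$ submatrix $[\Delta]$ gives $d_3\leqslant\pi/(2\Delta)$.

2) Here $W$ is the convex hull of the nonzero eigenvalues. The convexity in Lemma 3 gives $d_2=d_{\mathrm c}$. Now apply Theorems 1 and 2.

3) Admissibility follows from (D1). The directed cycle with weights $\Delta$ has the eigenvalue $\lambda=\Delta(1-e^{2\pi\mathrm i/N})$, and
$$\mu(\lambda)=\frac{\pi/N}{2\Delta\sin(\pi/N)}\to\frac1{2\Delta}\qquad(N\to\infty).$$
Theorem 2 completes the proof. ∎

**Remark 2** If $p_ia_{ij}=p_ja_{ji}$ for all $i,j$, then $L$ is self-adjoint and the exact condition is $\tau<\pi/(2\lambda_{\max})$. This covers undirected graphs, and also bidirectional trees with arbitrary unbalanced weights. Circulant digraphs are normal, as are Cartesian products of normal graphs.

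It remains to show that Assumption 4 cannot be omitted. The construction turns a vector with almost no loss of length by many small projections. This device is borrowed from the counterexamples of Baillon [18] and Hundal [19]. Here the delay makes the length increase.

**Theorem 3** Let $G$ be any strongly connected digraph, and let $\tau\in(0,d_{\mathrm c})$ be constant. There are strongly convex $C^1$ costs on $\mathbb R^3$, all minimized at $0$, and a gain satisfying Assumption 3, for which (1) and (7) have an unbounded solution.

**Proof** *Step 1: a system with jumps.* Write points of $\mathbb R^3$ as $(w,z)\in\mathbb C\times\mathbb R$. Let $\gamma=\pi/6$, $\zeta=e^{\mathrm i\gamma}$, $v_0=(1,0)$ and $v_1=(\zeta^2,0)$. An integer $m\geqslant1$ and a number $\delta>0$ will be chosen in Step 3. Put $h=\gamma/m$ and
$$S_\theta=\{re^{\mathrm i\varphi}:r\geqslant0,\ \theta\leqslant\varphi\leqslant\pi/2\}.$$
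For $\psi,\theta,\theta'\in[0,\pi/2]$, let $K(\psi,\theta,\theta')$ be the closed convex cone of states with
$$x_1\in\{(w,z):w\in S_\theta,\ z\geqslant\delta\operatorname{Im}(e^{-\mathrm i\psi}w)\},\qquad x_i\in S_{\theta'}\times\{0\}\quad(i\geqslant2).$$
It shrinks when $\psi$ decreases or when $\theta$ or $\theta'$ increases. Move $(\psi,\theta,\theta')$ in steps of size $h$ along the path
$$(\tfrac\pi2,0,0)\to(0,0,0)\to(0,\gamma,0)\to(0,\gamma,\gamma)\to(0,\gamma,2\gamma)\to(0,2\gamma,2\gamma).$$
This gives cones $K_0\supset\dots\supset K_{7m}$. The six displayed points have indices $0,3m,4m,5m,6m,7m$. Extend the chain by
$$K_{7m+1}=\{0\}\times(\mathbb R_+v_1)^{N-1},\qquad K_{7m+2}=\{0\}.$$
Put $\Pi_j=P_{K_j}\circ\dots\circ P_{K_0}$. These maps act agent by agent and are nonexpansive.

A *program* is a finite list of distinct times, each with a level $j\leqslant7m+1$. The state follows $\dot x=-Lx(t-\tau)$, and at each listed time it is replaced by $\Pi_jx$. The *output* is $\bar x$ after the last jump. It is continuous and positively homogeneous in the initial history.

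Write $v\leadsto v'$ if programs started from the constant history $\mathbf 1v$ have outputs arbitrarily close to $v'$. Since $\tau<d_{\mathrm c}$, the state tends to consensus at the output. Programs can therefore be joined by long pauses, and $\leadsto$ is transitive.

*Step 2: turning back with little loss.* We claim that for $0\neq w\in S_0$ and $z\geqslant0$,
$$(w,z)\leadsto cv_0\quad\text{for some }c\geqslant|w|\cos^{3m}h.\tag{14}$$
One jump of level $0$ has output $(w,p_1z)$, so $(w,z)\leadsto(w,0)$.

Let $\psi_j=\pi/2-jh$, and suppose that $\psi_j<\arg w\leqslant\psi_{j-1}$ with $1\leqslant j\leqslant3m$. Write $w=e^{\mathrm i\psi_j}(a+\mathrm ib_0)$. Consider the points $(e^{\mathrm i\psi_j}(a+\mathrm ib),z)$ with $(b,z)$ in the convex set
$$\Sigma=\{0\leqslant z\leqslant\delta b,\ b^2+z^2\leqslant b_0^2\}.$$
Their arguments lie in $[\psi_j,\psi_{j-1}]$, so they belong to the first factor of $K_{j-1}$. The orthogonal projections onto the lines $z=\delta b$ and $z=0$ both preserve $\Sigma$. Hence, at these points, $\Pi_j$ acts as the first projection for agent 1 and as the second for the other agents.

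The output of one jump is thus the average of these two projections with weights $p_1$ and $1-p_1$. This linear map of $(b,z)$ has norm less than one, because the lines are distinct. Iterating gives $(w,0)\leadsto(ae^{\mathrm i\psi_j},0)$, where $a\geqslant|w|\cos h$. At most $3m$ such steps prove (14).

*Step 3: turning forward with a gain.* Let $0<\sigma<\tau$. Start from $\mathbf 1v_0$ and use the levels $4m,5m,6m,7m$ at the times $0,\sigma,\tau,\tau+\sigma$.

First set $\delta=0$, so that all $z$-coordinates stay zero. Each jump raises $\arg w_i$ to the current lower bound $\theta$ or $\theta'$ if it is below that bound. It multiplies $|w_i|$ by a factor in $[\cos^{2m}h,1]$, which tends to $1$ as $m\to\infty$.

Consider the limit $m\to\infty$. The delayed term vanishes before time $\tau$. Agent 1 moves to $\zeta$ at time $0$. The others move to $\zeta$ at time $\sigma$ and to $\zeta^2$ at time $\tau$. On $(\tau,\tau+\sigma)$ we have $\dot w_i=-l_{i1}(\zeta-1)$. Using $\sum_ip_il_{i1}=0$, just before the last jump we get
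$$\sum_ip_i|w_i|^2=1+2\sigma p_1l_{11}|\zeta-1|^2\cos\gamma+O(\sigma^2).$$
The last jump preserves the moduli and leaves every $w_i$ within $O(\sigma)$ of $\zeta^2$. So $|\sum_ip_iw_i|^2=\sum_ip_i|w_i|^2-O(\sigma^2)>1$ for small $\sigma$.

Fix such a $\sigma$. Then fix $m$ so large that the output $(w,z)$ satisfies $|w|\cos^{3m}h>1$. The projections depend continuously on $\delta$, since changing $\delta$ shears the cones. Fix $\delta>0$ for which this inequality persists. The output is the weighted mean of a state in $K_{7m}$, so $w\in S_0$ and $z\geqslant0$. By (14), $v_0\leadsto\rho v_0$ with $\rho>1$.

Consequently $v_1\leadsto c\rho^kv_0$ for some $c>0$ and all $k$. One jump of level $7m+1$ from $\mathbf 1v_0$ has output $(1-p_1)(\cos^{2m}h)v_1\neq0$. Moreover, any program ending with that level has output in $\mathbb R_+v_1$, whatever the history. By continuity, there are one program and constants $r\in(0,1)$ and $M$ with the following property:

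(P) Every continuous history within distance $r$ of $\mathbf 1v_1$ has output $\beta v_1$ for some $\beta\in[2,M]$.

*Step 4: replacing jumps by gradient flow.* For small $\epsilon>0$ let
$$A(x)=\sum_{j=0}^{7m+2}\epsilon^j(x-P_{K_j}x),\qquad F_i(y)=\frac{p_i}2\sum_{j=0}^{7m+2}\epsilon^j\operatorname{dist}^2(y,K_j^i),$$
where $K_j^i$ is the $i$th factor of $K_j$. Each $F_i$ is $C^1$, strongly convex and positively homogeneous of degree two, and $A(x)_i=\nabla F_i(x_i)/p_i$. The flow $U_s$ of $\dot x=-A(x)$ is nonexpansive.

Let $y\in K_{j-1}$, or let $y$ be arbitrary if $j=0$. The curve
$$s\mapsto P_{K_j}y+e^{-\epsilon^js}(y-P_{K_j}y)$$
stays in all the earlier cones and has constant projection onto $K_j$. It therefore solves $\dot x=-A(x)$ up to an error $O(\epsilon^{j+1}\|y\|)$. Put $s_j=\epsilon^{-j-1/2}$. By (8), $U_sy=P_{K_j}y+O(\sqrt\epsilon\|y\|)$ for $s_j/2\leqslant s\leqslant s_j$. Induction on $j$ gives, for all $y$,
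$$U_{s_j}y=\Pi_jy+O(\sqrt\epsilon\|y\|).$$

In the program of (P), replace a jump of level $j$ at time $t'$ by a continuous nonnegative pulse supported in $[t',t'+\epsilon]$ with integral $s_j$. Let $a(t)$ be the sum of the pulses, and let $T$ be the last jump time plus one. Consider
$$\dot x=-Lx(t-\tau)-a(t)A(x).\tag{15}$$
By (8) and Gronwall's inequality, its solutions are bounded on $[0,T]$, uniformly in $\epsilon$ and in the histories of (P). By (8) again, each pulse acts as $\Pi_j$ up to $O(\sqrt\epsilon)$. The pulse intervals have total length $O(\epsilon)$, so they contribute $O(\epsilon)$ through the delayed term.

Gronwall's inequality now shows that, outside these intervals, the solution of (15) is within $O(\sqrt\epsilon)$ of the solution with jumps on $[0,T]$. Fix $\epsilon$ so that $|\bar x(T)-\beta v_1|\leqslant r/3$ for all histories in (P).

*Step 5: making the gain vanish.* Define
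$$f_i(y)=\int_0^{F_i(y)}\ln(e+u)\,\mathrm du.$$
This is $F_i$ plus a convex nondecreasing $C^1$ function of $F_i$. So it is $C^1$, strongly convex and minimized at $0$.

For $R>1$ use the gain $\alpha=a/\ln R^2$ on $[0,T]$. Then $y=x/R$ solves (15) with $A(y)_i$ multiplied by $\ln(e+R^2F_i(y_i))/\ln R^2$. As $R\to\infty$, this modified field tends to $A$ uniformly on bounded sets. By (8) and Gronwall's inequality, there is $R_0>1$ such that $|\bar y(T)-\beta v_1|\leqslant2r/3$ for all $R\geqslant R_0$ and all histories of $y$ in (P).

After time $T$, keep $\alpha=0$ until $x/(\beta R)$ has stayed within $r$ of $\mathbf 1v_1$ for a time $\tau$. This happens because $y\to\mathbf 1\bar y(T)$. The round can then be repeated with $\beta R$ in place of $R$.

Start from the constant history $R_0\mathbf 1v_1$. Each round lasts at least $T$, and the scale $R_k$ of round $k$ satisfies $2^kR_0\leqslant R_k\leqslant M^kR_0$. Thus the solution is unbounded. The gain is continuous and tends to zero, and
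$$\int_0^\infty\alpha=\Big(\int_0^Ta\Big)\sum_{k\geqslant0}\frac1{\ln R_k^2}=\infty.\qquad∎$$

**Remark 3** On an unbalanced graph, the data of Theorem 3 satisfy Assumptions 1–5 of [12]. The delay may be taken below the bound in Remark 1. So [12, Theorem 1] cannot be repaired by reducing the delay bound alone.

## 4 Numerical example

Consider three agents on the unbalanced digraph with
$$L=\begin{bmatrix}2&-1&-1\\-1&1&0\\0&-1&1\end{bmatrix},\qquad p=\tfrac14\,[1\ \ 2\ \ 1]^{\mathrm T},\qquad\Delta=2 .$$
The eigenvalues are $0,2,2$, and the squared weighted Frobenius norm is $\sum_{i,j}p_il_{ij}^2/p_j=10$. In a suitable orthonormal basis, the restriction of $L$ to $\{p^{\mathrm T}z=0\}$ is therefore $\begin{bmatrix}2&\sqrt2\\0&2\end{bmatrix}$. So $W$ is the disc with center $2$ and radius $1/\sqrt2$. All principal submatrices have real eigenvalues, and the largest is $(3+\sqrt5)/2$, for $S=\{1,2\}$.

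For $\alpha(t)=1/(t+1)$ we obtain the following values, where $d_2$ is evaluated numerically.

| Quantity | Value | Meaning |
|---|---|---|
| Bound of [12] | at most $1/12\approx0.083$ | see Remark 1 |
| $d_1$ | $1/2-\sqrt2/8\approx0.323$ | measurable delays bounded by $d<d_1$ are admissible |
| $d_2$ | $\approx0.538$ | smaller constant delays are admissible |
| $d_3$ | $\pi/(3+\sqrt5)\approx0.600$ | larger constant delays are not admissible |
| $d_{\mathrm c}$ | $\pi/4\approx0.785$ | consensus margin |

At $\tau=0.7$, the network without costs reaches consensus exponentially fast. With the costs (13), whose gradients grow only like $|y|\ln|y|$, it has an exponentially growing solution. Thus normality cannot be dropped from part 2) of Corollary 1.

## 5 Conclusion

We have given delay conditions under which the controller of [12] solves every finite convex problem with a nonempty bounded set of minimizers. Under Assumptions 3 and 4 on the gain, the bound $d<1/(2\Delta)$ suffices on all strongly connected digraphs, and its constant is optimal. For nonincreasing gains and normal Laplacians, the constant-delay margin equals the consensus margin. Without Assumption 4, no positive constant delay works for all gains.

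Two questions remain open. For a given non-normal graph, the constant-delay margin is located only in $[d_2,d_3]$. For arbitrary measurable delays on a given graph, the margin is located only in $[d_1,d_3]$. In both cases the endpoints differ by a factor of at most $\pi$.

## References

[1] NEDIĆ A, OZDAGLAR A. Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 2009, 54(1): 48–61.

[2] GHARESIFARD B, CORTÉS J. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Transactions on Automatic Control*, 2014, 59(3): 781–786.

[3] LIN P, REN W, FARRELL J A. Distributed continuous-time optimization: nonuniform gradient gains, finite-time convergence, and convex constraint set. *IEEE Transactions on Automatic Control*, 2017, 62(5): 2239–2253.

[4] WANG P, REN W. Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048, 2016.

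[5] OLFATI-SABER R, MURRAY R M. Consensus problems in networks of agents with switching topology and time-delays. *IEEE Transactions on Automatic Control*, 2004, 49(9): 1520–1533.

[6] BLIMAN P A, FERRARI-TRECATE G. Average consensus problems in networks of agents with delayed communications. *Automatica*, 2008, 44(8): 1985–1995.

[7] YANG S, LIU Q, WANG J. Distributed optimization based on a multiagent system in the presence of communication delays. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 2017, 47(5): 717–728.

[8] GUO Z, CHEN G. Distributed zero-gradient-sum algorithm for convex optimization with time-varying communication delays and switching networks. *International Journal of Robust and Nonlinear Control*, 2018, 28: 4900–4915.

[9] DOAN T T, BECK C L, SRIKANT R. On the convergence rate of distributed gradient methods for finite-sum optimization under communication delays. arXiv:1708.03277, 2017.

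[10] HATANAKA T, CHOPRA N, ISHIZAKI T, et al. Passivity-based distributed optimization with communication delays using PI consensus algorithm. arXiv:1609.04666, 2016.

[11] DOOSTMOHAMMADIAN M, KASAGATTA RAMESH N, AGHASI A. Delay-tolerant augmented-consensus-based distributed directed optimization. arXiv:2510.02889, 2025.

[12] YANG Z, PAN X, ZHANG Q, CHEN Z. Distributed optimization of multi-agent with communication delay and directed network. *Control Theory & Applications*, 2021, 38(9): 1414–1420.

[13] HALE J K, VERDUYN LUNEL S M. *Introduction to Functional Differential Equations*. New York: Springer, 1993.

[14] POPOV V M. Absolute stability of nonlinear systems of automatic control. *Automation and Remote Control*, 1961, 22(8): 857–875.

[15] MEGRETSKI A, RANTZER A. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 1997, 42(6): 819–830.

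[16] FILIPPOV A F. *Differential Equations with Discontinuous Righthand Sides*. Dordrecht: Kluwer, 1988.

[17] WILLEMS J C. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 1972, 45: 321–351.

[18] BAILLON J B. Un exemple concernant le comportement asymptotique de la solution du problème du/dt + ∂φ(u) ∋ 0. *Journal of Functional Analysis*, 1978, 28(3): 369–376.

[19] HUNDAL H S. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 2004, 57(1): 35–61.
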